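# A Short Convergence Proof for Fair Wasserstein Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Wasserstein coresets (FWC), introduced by Xiong et al., summarize a dataset by a few weighted points subject to demographic parity. They are computed by alternating between a linear program and an update of the points. The original convergence analysis uses sensitivity theory for linear programs, uniqueness of the update, and a solver with finitely many possible outputs. In this note, we derive the same guarantees from one chain of inequalities and one extrapolation step. We show that (i) the objective decreases, (ii) the output is first-order stationary when the cost is differentiable there, and (iii) the algorithm stops after finitely many iterations. The proof uses no linear programming theory. It also removes the uniqueness hypothesis and allows arbitrary tie-breaking in both subproblems.

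## 1 Introduction

A model trained on a small summary of a dataset can inherit the biases of that summary. Xiong et al. [1] therefore seek the summary that is closest to the data in Wasserstein distance among those satisfying demographic parity. Their main theoretical result is the convergence guarantee for their algorithm, which is stated in two parts. Theorem 5.3 of [1] gives monotone descent, and stationarity of the output when the cost is smooth. Theorem 5.4 gives finite termination when the feature update has a unique solution.

The usual way to prove that such an algorithm stops is to show that it never revisits an assignment. Under fairness constraints, however, the assignments are fractional transport plans, and there are infinitely many of them. Existing proofs restore finiteness by requiring the solver to return a vertex of the feasible polytope. This detour is unnecessary: if a plan had the same tight constraints as a plan at least two iterations older, moving slightly away from the older plan would improve it, contradicting its optimality.

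**Contributions.**

1. We prove both convergence theorems of [1] directly from the definition of the algorithm, with no auxiliary lemma (Section 4).
2. We obtain termination without convexity, uniqueness of minimizers, or any restriction on the optimal plan chosen. Section 5 compares this argument with the classical one.
3. We make precise the notion of stationarity, which [1] leaves undefined, and show that its two usual strengthenings fail in general (Appendix B).

The complete proofs of both theorems are in Appendix A.

## 2 Background and Related Work

**Notation.** The data are $Z_1,\dots,Z_n\in\mathcal D\times\mathcal X\times\mathcal Y$, where $\mathcal D$ and $\mathcal Y$ are finite sets of protected attributes and outcomes, and $\mathcal X\subseteq\mathbb R^p$. The coreset has $m$ points $(\hat D_j,x_j,\hat Y_j)$ with fixed labels $\hat D_j,\hat Y_j$. Its features are $X=(x_1,\dots,x_m)\in\mathcal X^m$, written $\hat X$ in [1]. We use $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\mathbf 1_n$ for the all-ones vector.

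**First-order stationarity.** The FWC objective can be nonsmooth even when the cost is smooth, so we use Clarke's generalized gradient [2]:

$$
f^\circ(\bar X;v)=\limsup_{X\to\bar X,\ t\downarrow0}\frac{f(X+tv)-f(X)}{t},
\qquad
\partial f(\bar X)=\{\xi:\langle\xi,v\rangle\le f^\circ(\bar X;v)\text{ for all }v\}.
$$

A vector is *tangent* at $\bar X\in\mathcal X^m$ if it is a limit of $(U_r-\bar X)/t_r$ with $U_r\in\mathcal X^m$ and $t_r\downarrow0$. The point $\bar X$ is *first-order stationary* if some $\xi\in\partial f(\bar X)$ satisfies $\langle\xi,v\rangle\ge0$ for every tangent $v$. For convex $\mathcal X$, this is the familiar normal cone condition $0\in\partial f(\bar X)+N_{\mathcal X^m}(\bar X)$.

**Majorization-minimization.** Deducing descent and stationarity from an upper bound that touches the objective is standard [3], and we claim no novelty for that part. For Wasserstein barycenters, [4] likewise obtains the upper bound by freezing an arbitrary optimal plan, and studies Clarke stationarity. That ties can stop k-means at a point which is not locally optimal is known from [5, 6].

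**Finite termination.** Selim and Ismail [5] prove termination of k-means-type algorithms, and Bradley, Bennett and Demiriz [7] treat cluster-size constraints. The closest precedent is Borgwardt, Brieden and Gritzmann [8, Theorem 4]. They handle fractional assignments by returning basic feasible solutions and showing that no vertex repeats. Related termination results hold in polyhedral DC programming [9] and for concave Frank–Wolfe with an extreme-point oracle [10]. Our argument borrows two classical devices: counting sets of tight constraints, as in active-set methods such as Wolfe's [11], and perturbing a point while keeping its tight constraints fixed, as in [12, Chapter 2].

## 3 Majorization-Minimization for Fair Wasserstein Coresets

In [1], demographic parity is imposed on the coreset weights $\theta\in\mathbb R^m$ through $h=2|\mathcal D||\mathcal Y|$ linear inequalities $A\theta\ge0$. The entries of $A$ play no role here. The set of fair transport plans is

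$$
\mathcal P=\Big\{P\in\mathbb R^{n\times m}:\ P\mathbf 1_m=\tfrac1n\mathbf 1_n,\ \ P\ge0,\ \ AP^\top\mathbf 1_n\ge0\Big\}.
$$

It is defined by linear equations and $nm+h$ linear inequalities. Given a real-valued cost $c$, set $C(X)_{ij}=c\big(Z_i,(\hat D_j,x_j,\hat Y_j)\big)$. The FWC problem is

$$
\min_{X\in\mathcal X^m}f(X),\qquad f(X)=\min_{P\in\mathcal P}\langle C(X),P\rangle. \tag{1}
$$

The function $f$ is written $F(C(\cdot))$ in [1].

**Algorithm 1** (from [1]). Start from $X^0\in\mathcal X^m$. For $k=0,1,\dots$:

1. Choose $P_k\in\mathcal P$ minimizing $\langle C(X^k),P\rangle$, and set $g_k(X)=\langle C(X),P_k\rangle$.
2. Choose $X^{k+1}\in\mathcal X^m$ minimizing $g_k$.
3. If $g_k(X^{k+1})=g_k(X^k)$, stop and return $X^k$ with weights $\theta=mP_k^\top\mathbf 1_n$.

We assume only that these steps are defined, that is, $\mathcal P$ is nonempty and the minimum in step 2 is attained. Both choices may be made arbitrarily at every iteration.

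## 4 Theoretical Guarantees

The first theorem is Theorem 5.3 of [1]. Saying that $C$ is differentiable at a point includes that it is defined in a neighborhood of that point. The functions $f$ and $g_k$ are given by the same formulas on that neighborhood.

**Theorem 4.1.** *At every iteration $f(X^{k+1})\le f(X^k)$, and the inequality is strict if the algorithm does not stop there. If it stops at iteration $k$ and $C$ is differentiable at $X^k$, then $X^k$ is first-order stationary for (1), with $\xi=\nabla g_k(X^k)$. If $f$ is also differentiable at $X^k$, then $\xi=\nabla f(X^k)$.*

The second is Theorem 5.4 of [1] without its uniqueness hypothesis.

**Theorem 4.2.** *Algorithm 1 stops after at most $2^{nm+h+1}$ iterations.*

The removed hypothesis can fail in ordinary situations. For the $\ell_1$ cost used in the experiments of [1], step 2 computes weighted medians, which need not be unique. For any cost, $g_k$ does not depend on a coreset point that receives zero weight.

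## 5 An Alternative View: Lloyd's Argument without Vertices

The proof in [1] first shows that $g_k$ majorizes $f$, using concavity of the linear program's value and a supergradient supplied by sensitivity analysis. It then finds a repeated basic feasible solution, uses uniqueness to obtain a repeated iterate, and concludes that the intervening descent inequalities are equalities. In our proof, majorization is just the feasibility of $P_k$, and neither a plan nor an iterate has to repeat.

**Comparison with vertex counting.** The simplest earlier route to termination that we know is that of [5, 8]. Applied to FWC, it has three steps:

1. Use the existence of an optimal vertex to require that every $P_k$ be one.
2. Show that there are finitely many vertices.
3. Use strict descent to show that no vertex repeats.

This is brief if the first two steps are quoted, but it covers only solvers that return vertices. Algorithm 1 allows any optimal plan, such as one returned by an interior-point method without crossover.

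The second step holds because distinct vertices cannot have the same tight constraints: otherwise the segment joining them could be prolonged inside $\mathcal P$. We apply this prolongation directly to two plans produced by the algorithm. This removes the first step and merges the other two, while covering every run of Algorithm 1.

## 6 Discussion and Conclusions

Descent, stationarity and termination of FWC all come from the inequalities $f(X^{k+1})\le g_k(X^{k+1})\le g_k(X)$. They are obtained by taking $X$ to be the current iterate, a nearby point and a later iterate, respectively. The argument applies unchanged when demographic parity is replaced by any finite system of linear constraints on the plan. Like the convergence theorems of [1], it concerns exact solutions of the two subproblems. The exponential bound in Theorem 4.2 certifies finiteness and does not explain the speed observed in practice.

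# Appendix

## A Theoretical Proofs

Since $P_k\in\mathcal P$, we have $f\le g_k$, and step 1 gives equality at $X^k$. Step 2 therefore gives

$$
f(X^{k+1})\le g_k(X^{k+1})\le g_k(X)\qquad\text{for all }X\in\mathcal X^m. \tag{2}
$$

**Proof of Theorem 4.1.** Taking $X=X^k$ in (2) gives descent. The second inequality is then strict unless the stopping test holds.

If the test holds, $X^k$ minimizes $g_k$ on $\mathcal X^m$. Hence $\xi=\nabla g_k(X^k)$ satisfies $\langle\xi,v\rangle\ge0$ for every tangent $v$. Moreover, for every vector $v$, as $t\downarrow0$,

$$
\frac{f(X^k)-f(X^k-tv)}{t}\ \ge\ \frac{g_k(X^k)-g_k(X^k-tv)}{t}\ \longrightarrow\ \langle\xi,v\rangle .
$$

Thus $f^\circ(X^k;v)\ge\langle\xi,v\rangle$, that is, $\xi\in\partial f(X^k)$. If $f$ is differentiable at $X^k$, the left side tends to $\langle\nabla f(X^k),v\rangle$, and using both $v$ and $-v$ gives $\nabla f(X^k)=\xi$. ∎

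**Proof of Theorem 4.2.** Suppose that the same inequalities of $\mathcal P$ are tight at $P_k$ and $P_l$, where $l\ge k+2$. For small $t>0$, the matrix

$$
Q=P_l+t(P_l-P_k)
$$

lies in $\mathcal P$, because the equations and tight inequalities are preserved and the strict inequalities remain strict. By (2) and strict descent, $g_k(X^l)\ge f(X^{k+1})>f(X^l)$. Therefore

$$
\langle C(X^l),Q\rangle=f(X^l)+t\big(f(X^l)-g_k(X^l)\big)<f(X^l),
$$

contradicting the definition of $f$. So $P_0,P_2,P_4,\dots$ have pairwise different sets of tight inequalities. There are at most $2^{nm+h}$ such sets, which gives the bound. ∎

## B Limitations of the Stationarity Guarantee

The following observations explain the choice of definition in Section 2. Neither is used in Appendix A.

**Stronger notions fail in the presence of ties.** Take one protected group and one outcome, so that parity is automatic. Let $\mathcal X=\mathbb R$ and $m=2$, use the squared Euclidean cost, and let the four data points have features $-1,-1,1,1$.

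At $X^0=(0,0)$ every plan is optimal. Choose the vertex plan that sends one copy of $-1$ and one copy of $1$ to each coreset point. Then $g_0(X)=1+\tfrac12(x_1^2+x_2^2)$ has the unique minimizer $X^0$, so the algorithm stops there. However, on $[-1,1]^2$,

$$
f(X)=1+\tfrac12(x_1^2+x_2^2)-|x_1-x_2|.
$$

At every diagonal point near $X^0$, the directional derivatives along both $(1,-1)$ and $(-1,1)$ equal $-2$. In particular, $X^0$ is not directionally stationary, and $f$ has no Fréchet subgradient at these points. Off the diagonal, the gradients tend to $\pm(1,-1)$ as $X\to X^0$, so the limiting subdifferential at $X^0$ does not contain $0$ either. Thus Theorem 5.3 of [1] cannot hold in general in either of these senses, even with a vertex solver and a unique feature update.

**Without ties, stationarity is classical.** Suppose that, at the final iteration, $C$ is differentiable at $X^k$ and $P_k$ is the only optimal plan. The following argument of Danskin [13] shows that $f$ is differentiable at $X^k$.

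Let $P(u)$ be an optimal plan at $X^k+u$. As $u\to0$, every limit point of $P(u)$ is optimal at $X^k$ by continuity of $C$ there. Since $\mathcal P$ is compact, $P(u)\to P_k$. Using $\langle C(X^k),P_k-P(u)\rangle\le0$, we obtain

$$
0\le g_k(X^k+u)-f(X^k+u)\le\big\langle C(X^k+u)-C(X^k),\,P_k-P(u)\big\rangle=o(\|u\|).
$$

Hence $f$ is differentiable at $X^k$, and Theorem 4.1 gives $\langle\nabla f(X^k),v\rangle\ge0$ for every tangent $v$.
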